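# Optimal jumps for Metropolis sampling on the line: the one-half bound, its equality cases and an essential singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation of a Metropolis walk depends on the distribution of its attempted jumps. We ask how small the leading relaxation eigenvalue $\Lambda$ can be made in one dimension when every symmetric jump distribution is allowed. One always has $\Lambda\ge1/2$. We show that equality forces the potential to be a flat box, and we find all jump distributions that achieve it. We then place in the box a symmetric, Lipschitz, non-constant single-well potential $U$ at inverse temperature $\beta$. As $\beta\to0$, flat jumps leave an excess $\Lambda-1/2$ at least of order $\beta$, whereas the smallest possible excess is $\exp[-(C(U)+o(1))/\beta]$. We give a variational formula for $C(U)$ and evaluate it for the harmonic well. Finally, for the harmonic potential without walls, every symmetric jump distribution has $\Lambda>0.6$. The best rate computed by Chepelianskii, Majumdar, Schawe and Trizac for that potential can therefore be improved by less than 6%.

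## I. Introduction

Since the work of Metropolis and coworkers [1], users of Monte Carlo sampling have had to decide how to draw their trial moves. The usual practice is to fix the shape of the jump distribution and tune its amplitude [2]. Chepelianskii, Majumdar, Schawe and Trizac [3] studied this tuning through the spectrum of the Master equation. They found that the leading relaxation eigenvalue $\Lambda$ results from a competition between diffusive modes and modes localized where rejection is most likely. For the harmonic potential, optimally tuned Gaussian, flat and V-shaped jumps gave $\Lambda\simeq0.6464$, $0.6238$ and $0.6172$. How much further can one go by changing the shape?

Patrón, Chepelianskii, Prados and Trizac [4] posed this as a min-max problem over all symmetric jump distributions, and explored it numerically and variationally. The only solved case we know of is the flat box. There, flat jumps with range equal to the box length give $\Lambda=1/2$, which is optimal because half of the moves from a wall are rejected [5].

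More is known when the criterion is the correlation of the position alone. Two-peaked jumps then do well [6,7], and for symmetric unimodal targets the sharp lower bound on the unit-lag correlation is $1/9$ [8]. That criterion does not control relaxation, since it is optimized by two-point jumps, for which $\Lambda=1$.

We solve the min-max problem to exponential accuracy for weak single-well potentials in a box. The main finding is that the optimal $\Lambda$ has an essential singularity at infinite temperature. A suitable jump distribution cancels the effect of the potential to all orders in $\beta$, and a matching lower bound shows what cannot be cancelled. The proof rests on a classification of all cases with $\Lambda=1/2$. For the harmonic potential on the whole line, we obtain a lower bound close to the numerical value of [3].

Section II sets up the problem. Section III states the general results and describes their mechanism. Section IV treats harmonic confinement, and Section V concludes. The proofs are given in five appendices.

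## II. Master equation and the optimization problem

Let $p\propto e^{-\beta U}$ be a probability density on $\mathbb R$, with $U=+\infty$ allowed. Jumps $\eta$ are drawn from a symmetric probability measure $w$, which need not have a density. We write $\nu$ for the law of $|\eta|$. One step of the algorithm acts on observables as

$$Tf(x)=R(x)f(x)+\int w(d\eta)\min\Big(1,\frac{p(x+\eta)}{p(x)}\Big)f(x+\eta),$$

where $R(x)$ is the rejection probability. The operator $T$ is self-adjoint on $L^2(p)$. We take the spectral definition of the relaxation eigenvalue: $\Lambda(w)$ is the norm of $T$ on functions of mean zero. The object of interest is

$$\Lambda_{\rm opt}=\inf_w\Lambda(w).$$

The Dirichlet form and the gap are

$$\mathcal E(f)=\frac12\int\nu(d\eta)\int\min\big(p(x),p(x+\eta)\big)\,[f(x+\eta)-f(x)]^2dx,\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f}.$$

Indicators of small sets give the rejection bound of [3], in the form

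$$\Lambda\ \ge\ 1-\gamma\ \ge\ \operatorname{ess\,sup}R. \tag{1}$$

All our lower bounds on $\Lambda$ are bounds on $1-\gamma$. By Peskun's comparison [9], they also hold for any other acceptance rule obeying detailed balance.

We measure the distance to $1/2$ with the quadratic form

$$B(f)=2\mathcal E(f)-\operatorname{Var}f .$$

If $\Lambda\le\frac12+\delta$ with $\delta\ge0$, then $B\ge-2\delta\operatorname{Var}$. The converse holds when $R\ge1/4$, because $\mathcal E(f)\le2\int(1-R)pf^2$ then gives $T\ge-1/2$.

Below, $c=(c_k)_{k\ge1}$ denotes a sequence with $c_k\ge0$ and $\sum c_k\le1$. We set

$$q_c(\eta)=1-\sum_{k\ge1}c_k\cos2\pi k\eta,\qquad \mu(c)=1-\sum_{k\ge1}c_k .$$

## III. Fastest relaxation and localization at the walls

The inequality in the first theorem is elementary. Its content lies in the equality cases.

**Theorem 1.** *For every probability density $p$ on $\mathbb R$ and every symmetric $w$, one has $\Lambda\ge1/2$. Equality holds if and only if $p$ is uniform on an interval, of length $\ell$ say, and $w$ has density*

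$$\frac1{2\ell}\,q_c(\eta/\ell)\,\mathbf 1_{|\eta|\le\ell}$$

*for some $c$. For every other density $p$, $\Lambda_{\rm opt}>1/2$.*

The flat distribution of [5] is the case $c=0$. All the optimal distributions are invariant under $|\eta|\mapsto\ell-|\eta|$. They glue the two walls together, so that the accepted moves form a random walk on a circle.

We now switch on a potential in the box, rescaled to $[0,1]$. We assume:

> **(W)** $U$ is Lipschitz and non-constant on $[0,1]$, and infinite outside. It satisfies $U(1-x)=U(x)$, is nonincreasing on $[0,\frac12]$, and $U(\frac12)=0$.

Define

$$e_k(x)=\frac{1-\cos2\pi kx}{\pi k},\qquad d_c(x)=\int_0^1q_c(x-y)\,[U(y)-U(x)]_+\,dy .$$

A pair of sequences $(c,u)$ is called *admissible* if

$$A(c,u):=\sum_{k\ge1}\frac{u_k^2}{c_k}<\infty\qquad\text{and}\qquad\sum_{k\ge1}u_ke_k\ge d_c\ \text{ on }[0,1], \tag{2}$$

with the convention $0/0=0$. Put

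$$C(U)=\frac\pi2\ \sup_{(c,u)\ \rm admissible}\sqrt{\frac{\mu(c)}{A(c,u)}} . \tag{3}$$

**Theorem 2.** *Under (W), $0<C(U)<\infty$, and as $\beta\to0$,*

$$\Lambda_{\rm opt}=\frac12+\exp\Big[-\frac{C(U)+o(1)}{\beta}\Big].$$

*In contrast, for all small $\beta$, flat jumps of any range have $\Lambda\ge\frac12+\frac\beta{40}\int_0^1U$.*

The near-optimal distributions are explicit. For any $C<C(U)$, the bound $\Lambda\le\frac12+e^{-C/\beta}$ is achieved for small $\beta$ by the following density of jump lengths on $[0,1]$:

$$\nu(\eta)=q_c(\eta)+\beta\sum_{k\le n} u_k\sin2\pi k\eta+\frac{\mu'\beta}{C}\log\big|1-re^{2\pi i\eta}\big|-\sqrt\beta\sum_{k\le n}\cos2\pi k\eta . \tag{4}$$

Here $r=1-e^{-C/\beta}$, the pair $(c,u)$ is a suitable finitely supported near-maximizer of (3), $\mu'$ is slightly below $\mu(c)$, and $n$ is a large fixed integer.

Informally, the mechanism is as follows. The potential raises the rejection probability by about $\beta d_c/2$. The sine terms in (4) compensate for this when (2) holds, but they spoil the gluing of the walls. A dipole, with excess probability at one wall and a deficit at the other, then couples to the bulk and tends to form a slow mode.

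Cosine terms of frequency $k$ suppress dipoles of width $1/k$. Their total weight is limited by the positivity of $\nu$. The best use of this weight is to spread it evenly in $\log k$, which produces the logarithm in (4). It suffices up to $\log k\simeq C(U)/\beta$, and narrower dipoles set the optimal rate. The form of the result recalls weak binding in two-dimensional quantum mechanics [10].

## IV. Explicit results for harmonic confinement

The variational problem (3) can be solved when its constraint matters only at the bottom of the well.

**Proposition 3.** *Under (W), let $M_0=\int_0^1U$ and $M_1=\int_0^1U(x)(1+\cos2\pi x)\,dx$. Then*

$$C(U)\le\frac1{2\sqrt{M_0M_1}},$$

*with equality for the harmonic well. Thus, for $U(x)=x^2/2$ between hard walls at $\pm L$, as $\beta L^2\to0$,*

$$\Lambda_{\rm opt}=\frac12+\exp\Big[-\Big(\frac{3\pi}{\sqrt{\pi^2+6}}+o(1)\Big)\frac1{\beta L^2}\Big].$$

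The constant is approximately $2.366$. Without walls we recover the main example of [3], where temperature only sets the unit of length.

**Theorem 4.** *For $U(x)=x^2/2$ on $\mathbb R$ and every symmetric $w$, one has $\Lambda>3/5$.*

The convergence rate $-\log\Lambda$ is thus below $0.511$ for every shape. The numerical value $\Lambda\simeq0.6172$ of [3] corresponds to the rate $0.483$.

The proof combines rejection at the minimum with one odd trial function. Bounds of these two types appear for Gaussian jumps in [3,11]. To remove the dependence on $w$ we average them, as in the dual bounds for fastest mixing chains [12]. With the trial function $\sinh(5x/4)$, the averaged bound is almost independent of the jump length between one and four thermal lengths. This helps explain why quite different shapes performed so similarly in [3].

## V. Conclusions

With symmetric jumps in one dimension, the value $\Lambda=1/2$ is reached only in the flat box. For a weak well obeying (W), the shape of the jumps can reduce the excess over $1/2$ from order $\beta$ to $e^{-C(U)/\beta}$, and to exponential accuracy no further. Since $\operatorname{ess\,sup}R\ge1/2$ for the distributions (4), they also bring $\Lambda$ exponentially close to the rejection bound (1), whose saturation marks localization in [3].

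For the harmonic potential without walls, little remains to be gained. We have not determined the exact optimum in that case. It is at least $0.6$ and, according to the numerics of [3], at most about $0.6172$.

## Appendix A: Why one half, and only for the box?

We prove Theorem 1. Let $F$ be the distribution function of $p$, let $\bar F=1-F$, and let $x_-<x_+$ be the ends of the support, possibly infinite. Put $\chi_b=\mathbf 1_{x>b}$. For $x_-<b\le b'<x_+$, the bilinear form of $B$ is

$$B(\chi_b,\chi_{b'})=J(b,b')-F(b)\bar F(b'),$$

$$J(b,b')=\int\nu(d\eta)\int_{x\le b,\ x+\eta>b'}\min\big(p(x),p(x+\eta)\big)\,dx .$$

Since $J(b,b)\le\min(F(b),\bar F(b))$, we have $2\gamma\le1/F(b)$. Letting $b\to x_+$ gives $\gamma\le1/2$.

**Wall states.** Suppose now that $\gamma=1/2$. Then $B\ge0$ is a semi-inner product, and we work in the associated Hilbert space. In its norm,

$$\|\chi_b\|\le\min(F(b),\bar F(b)). \tag{5}$$

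Hence $\chi_b/\bar F(b)$ has weak limit points $\xi_+$ as $b\to x_+$, and $\chi_b/F(b)$ has weak limit points $\xi_-$ as $b\to x_-$. They have norm at most $1$.

If $x_+=\infty$, then $J(b,b')/\bar F(b')\le\nu(b'-b,\infty)\to0$ as $b'\to\infty$. Thus $B(\xi_+,\chi_b)=-F(b)$, contradicting (5) for large $b$. The same argument applies to $x_-$. We may therefore rescale so that $x_-=0$ and $x_+=1$.

Consider a walker drawn from $p$ conditioned on $x>b'$, which attempts a leftward jump with law $\nu$. The ratio $J(b,b')/\bar F(b')$ is the probability that the jump is accepted and ends at or below $b$. For $b=b'$, this probability is at least $F(b')$, because $B\ge0$. The acceptance probability therefore tends to one as $b'\to1$, and in particular $\nu$ is supported on $[0,1]$.

Write $G(x)=\nu[0,x]$. For all but countably many $b$, we obtain

$$B(\xi_+,\chi_b)=1-G(1-b)-F(b),\qquad B(\xi_-,\chi_b)=1-G(b)-\bar F(b).$$

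Adding these gives

$$B(\xi_++\xi_-,\chi_b)=-D(b),\qquad D(x):=G(x)+G(1-x)-1. \tag{6}$$

A move attempted from $x$ lands in $[0,1]$ with probability $(1+D(x))/2$. So $D\ge1-2R$, and (1) gives $D\ge0$ at $p$-almost every point. Choose the sequences defining $\xi_\pm$ among points where $D\ge0$ and (6) holds. Then $B(\xi_++\xi_-,\xi_\pm)\le0$, whence $\xi_++\xi_-=0$. By (6), $D=0$ off a countable set. This says that $\nu$ is invariant under $\eta\mapsto1-\eta$.

**The density is uniform.** Since $D=0$ and $R\le1/2$, almost every move that stays in $[0,1]$ is accepted. By the symmetry of $\nu$, this gives $p(x+\eta\bmod1)\ge p(x)$ for almost every $x$ and $\nu$-almost every $\eta$. Integration over $x$ forces equality.

If $p$ had a nonzero Fourier coefficient at some $k\ne0$, then $k\eta$ would be an integer almost surely. The function $\cos2\pi kx$ would have zero Dirichlet form and positive variance, which is impossible. So $p=1$.

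**The jumps.** For $p=1$ and $\nu$ invariant under $\eta\mapsto1-\eta$, we have $R=1/2$ and $T=(I+\nu*)/2$, with convolution on the circle. Thus $\gamma=1/2$ if and only if

$$c_k(\nu):=-2\int\cos(2\pi k\eta)\,\nu(d\eta)\ge0\qquad(k\ge1),$$

and in that case $\Lambda=1/2$. For any probability measure $\nu$, positivity of the Poisson kernel gives

$$\sum_{k\ge1} c_k(\nu)\,r^k\le1\qquad(0<r<1). \tag{7}$$

Nonnegative coefficients therefore have sum at most $1$, and $\nu$ has density $q_c$. Conversely, each $q_c$ is a probability density satisfying these conditions.

**The infimum.** For bounded continuous $f$, the inner integral in $\mathcal E(f)$ is continuous in $\eta$ and vanishes at $0$ and at infinity. Take a vague limit of a sequence of laws $\nu$ maximizing $\gamma$, and put any lost mass at $0$. Such $f$ are dense in $L^2(p)$, so the limit attains $\sup_w\gamma$. This supremum is thus below $1/2$ unless $p$ is uniform on an interval. ∎

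## Appendix B: The box with a weak well: lower bound

In Appendices B and C, we write $\langle x\rangle=\min(x,1-x)$. The symbol $\lesssim$ hides constants independent of $\beta$. Set

$$\rho(x)=e^{\beta[U(0)-U(x)]},\qquad Z=\int_0^1\rho,$$

so that $p=\rho/Z$ and $0\le\rho-1\lesssim\beta\langle x\rangle$. Jumps longer than $1$ are always rejected, so we may move their mass to $\eta=1$. We define $G$ and $D$ as in Appendix A. For $f$ of mean zero, expanding the square in $\mathcal E$ gives

$$ZB(f)=\int_0^1(1-2R)\rho f^2-2\int\nu(d\eta)\int_0^{1-\eta}\min\big(\rho(x),\rho(x+\eta)\big)f(x)f(x+\eta)\,dx. \tag{8}$$

Fix $C>0$. Suppose that along a sequence $\beta\to0$ there are jump laws with $\gamma\ge\frac12-\delta$, where $\delta=e^{-C/\beta}$. We must show that $C\le C(U)$.

### 1. Preliminary information on the jumps

Pass to a subsequence along which $\nu$ converges weakly. Testing on continuous functions shows that the limit has gap $1/2$ in the flat box. By Appendix A, it has a density $q_c$. In particular $c_k(\nu)\to c_k$ and $\sup|D|\to0$.

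By (1), for almost every $x$,

$$\tilde D(x):=D(x)+2\delta\ \ge\ 2\int w(d\eta)\,\mathbf 1_{x+\eta\in[0,1]}\big(1-e^{-\beta[U(x+\eta)-U(x)]_+}\big).$$

The limit law has no atoms, so almost everywhere

$$\tilde D\ge0,\qquad\liminf\tilde D/\beta\ge d_c. \tag{9}$$

For $x\le1/4$, the test function $\chi_{2x}$ gives

$$(1-2\delta)F(2x)\bar F(2x)\le J(2x,2x)\le F(2x)-F(x)G(x).$$

As $F(x)$ is comparable to $x$, we get $G(x)\lesssim x+\delta$. Since $D\le G$,

$$\tilde D(x)\lesssim x+\delta. \tag{10}$$

### 2. An identity in the flat box

Let $f=\sum_kf_k\sin2\pi kx$ be smooth. It is odd about $1/2$, so it has mean zero for every $\beta$. Let $B_0(f)$ be the right side of (8) at $\beta=0$, with the same $\nu$. In that case $\rho=1$ and $1-2R=D$.

Set $K(\eta)=\int_0^{1-\eta}f(x)f(x+\eta)\,dx$. Then

$$\Phi(\eta):=K(\eta)+K(1-\eta)=\tfrac12\sum_k f_k^2\cos2\pi k\eta,\qquad V(\eta):=-K(1-\eta)=\int_0^\eta f(y)f(\eta-y)\,dy .$$

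The function $K(\eta)-K(1-\eta)=\Phi+2V$ is odd about $1/2$. Integration by parts therefore gives

$$\int(\Phi+2V)\,d\nu=-\frac12\int_0^1D\,(\Phi+2V)'.$$

Writing $2K=\Phi+(\Phi+2V)$, we find

$$B_0(f)=\frac14\sum_kc_k(\nu)f_k^2+2\int_0^{1/2}DW,\qquad W=f^2+\tfrac12\Phi'+V' . \tag{11}$$

### 3. The dipole trial function

Let $Q_r(x)=\sum_{k\ge1} r^k\sin2\pi kx$ be the conjugate Poisson kernel, with limit $Q_1=\frac12\cot\pi x$. Fix a smooth periodic function $g=\sum g_k\sin2\pi kx$ such that $f_\infty=Q_1+g$ satisfies

$$-f_\infty'(x)\ge\kappa\langle x\rangle^{-2}\quad\text{for some }\kappa>0. \tag{12}$$

Constants may now depend on $g$. We take $f=Q_{1-s}+g$, first with $s=\delta$ and then with $s=\delta/\beta^2$. In both cases $\beta\log(1/s)\to C$.

From $Q_r=\operatorname{Im}(1-re^{2\pi ix})^{-1}$, we have on $(0,\frac12]$

$$|f^{(j)}|\lesssim(s+x)^{-1-j}\ \ (j\le2),\qquad|\Phi'|\lesssim(s+x)^{-2},\qquad|f'-f'_\infty|\lesssim s/x^3 .$$

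For $x\ge s$ we also have $\int_0^{x/2}f=\frac1{2\pi}\log(x/s)+O(1)$. Insert these estimates into

$$V'(x)=f(x/2)^2+2\int_0^{x/2}f(y)f'(x-y)\,dy,$$

using $f'(x-y)=f'(x)+O(y/x^3)$. The result is

$$W(x)=\frac1\pi f'_\infty(x)\log\frac xs+O(x^{-2}),\qquad s\le x\le\tfrac12. \tag{13}$$

By (12), there is a constant $M$ such that $W\le-\frac\kappa{2\pi}x^{-2}\log(x/s)$ for $x\ge Ms$. For $x\le Ms$ we have $|W|\lesssim s^{-2}$. Both $\int|W|$ and $\int f^2$ are $O(1/s)$.

Next we show that

$$ZB(f)\le B_0(f)+o(1). \tag{14}$$

In the first term of (8), $(1-2R)\rho-D\le D(\rho-1)$. The error is thus at most a constant times

$$\beta\sup|D|\int\langle x\rangle f^2\lesssim\sup|D|\to0 .$$

In the second term, with $y=x+\eta$,

$$[\min(\rho(x),\rho(y))-1]\,|f(x)f(y)|\lesssim\frac\beta{s+\max(\langle x\rangle,\langle y\rangle)} .$$

Since $\langle\eta\rangle\le\langle x\rangle+\langle y\rangle$, the error is at most a constant times

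$$\beta\int\nu(d\eta)\Big[1+\log\frac1{s+\langle\eta\rangle}\Big]\lesssim\nu\{\langle\eta\rangle\le\varepsilon\}+\beta\Big(1+\log\frac1\varepsilon\Big).$$

This vanishes on letting $\beta\to0$ and then $\varepsilon\to0$, which proves (14).

Now combine $B\ge-2\delta\operatorname{Var}$ with (11) and (14), and apply (7) with $r=(1-s)^2$. With $\Gamma=\mu(c)+\sum c_k(1+g_k)^2$, this gives

$$2\int_{Ms}^{1/2}\tilde D\,|W|\le\frac\Gamma4+O\Big(\frac\delta s+\frac1{s^2}\int_0^{Ms}\tilde D\Big)+o(1). \tag{15}$$

For $s=\delta$, the right side is bounded, by (10). Therefore

$$\int_{\delta/\beta}^{1/2}\tilde D\,x^{-2}dx\lesssim\frac1{\log(1/\beta)} .$$

For $s=\delta/\beta^2$, this estimate and (10) give

$$\frac1{s^2}\int_0^{Ms}\tilde D\lesssim\beta^2+\frac1{\log(1/\beta)}\to0 .$$

All errors in (15) now vanish. Fatou's lemma, with (9) and (13), yields

$$\frac{4C}\pi\int_0^1d_c\,(-f'_\infty)\le\mu(c)+\sum_kc_k(1+g_k)^2. \tag{16}$$

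### 4. Extracting an admissible pair

Let $m\ge0$ be smooth, even and $1$-periodic. Let $P_\sigma=1+2\sum\sigma^k\cos2\pi kx$, and fix $0<\tau<1$. Define the odd periodic function $g$ by

$$g'=-Q_\tau'-m+P_\sigma\int_0^1m .$$

We have

$$Q_1-Q_\tau=\frac12\cot(\pi x)\,\frac{(1-\tau)^2}{|1-\tau e^{2\pi ix}|^2}.$$

Both factors are nonnegative and decreasing on $(0,\frac12]$, so $-(Q_1-Q_\tau)'\ge\kappa_\tau\langle x\rangle^{-2}$ with $\kappa_\tau>0$. Also $P_\sigma\lesssim(1-\sigma)\langle x\rangle^{-2}$. For $\sigma$ close to $1$, therefore, (12) holds and $-f_\infty'\ge m$.

The coefficients $1+g_k$ are uniformly bounded. They tend to $\int me_k$ as $\sigma\to1$ and then $\tau\to1$. Pass to this limit in (16), replace $m$ by $tm$, and optimize over $t>0$. We obtain

$$\int m\,d_c\le\zeta\Big[\sum_kc_k\Big(\int me_k\Big)^2\Big]^{1/2},\qquad\zeta=\frac{\pi\sqrt{\mu(c)}}{2C}. \tag{17}$$

The set $\{\sum u_ke_k:A(c,u)\le\zeta^2\}$ is convex, and it is compact in the uniform norm because $\sum|u_k|\le\zeta$ and $e_k\le1/k$. Suppose it contained no function above $d_c$. The Hahn–Banach theorem would then give a nonnegative measure $m$ on the circle violating (17). Symmetrizing and slightly smoothing $m$ would preserve the violation, a contradiction.

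So there is an admissible pair with $A(c,u)\le\zeta^2$. Since $d_c(\frac12)>0$, we have $A(c,u)>0$. Hence $C\le C(U)$. ∎

## Appendix C: The box with a weak well: construction

Let $d_0$ denote $d_c$ at $c=0$. Assumption (W) gives

$$d_0\lesssim\langle x\rangle^2\lesssim e_1,\qquad d_c\le2d_0,\qquad|d_c-d_{c'}|\le d_0\sum_k|c_k-c_k'| .$$

In particular, $c_1=1/2$ and a large $u_1$, with all other entries zero, form an admissible pair. So $C(U)>0$. Fix $0<C<C(U)$.

### 1. Reduction to finitely many modes

Take an admissible pair with $\frac\pi2\sqrt{\mu/A}>C$. Since $\sum|u_k|\le\sqrt A$, the numbers

$$\epsilon_j=\frac1j+\sum_{k>j}c_k+\sum_k|u_k|\min(1,k/j)$$

tend to zero. We use $e_k\le1/k$ for $x\ge1/j$ and $e_k\le2\pi kx^2$ for $x\le1/j$. On $[0,\frac12]$ this gives

$$d_c-\sum_{k\le j}u_ke_k\lesssim\epsilon_j\min(jx^2,1/j)\lesssim\frac{\epsilon_j}j\sum_{k\le j}e_k .$$

The last step is the standard bound $\frac1j\sum_{k\le j}(1-\cos2\pi kx)\gtrsim\min(1,j^2x^2)$.

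Truncate both sequences at $j$. For $k\le j$, add $t_k=\epsilon_j(1/j+\mathbf 1_{k=1})$ to $c_k$ and $\lambda t_k$ to $u_k$, where $\lambda$ is a large constant. This changes $d_c$ by at most $3\epsilon_jd_0$, which the added multiple of $e_1$ more than covers. It lowers $\mu$ by at most $2\epsilon_j$. By Cauchy–Schwarz, it raises $A$ by at most $2\lambda^2\epsilon_j$.

For large $j$ we thus have a finitely supported pair, again denoted $(c,u)$, and numbers $\epsilon>0$ and $0<\mu'<\mu(c)$ such that

$$\sum u_ke_k\ge d_c+\epsilon\langle x\rangle^2,\qquad\theta:=\frac{2C}\pi\sqrt{\frac A{\mu'}}<1. \tag{18}$$

### 2. The rejection probability

Let $n\ge j$ be an integer to be fixed below. Put $N=C/\beta$, $s=e^{-N}$, $r=1-s$ and $u(\eta)=\sum u_k\sin2\pi k\eta$. The density (4) is

$$\nu=q_{\tilde c}+\beta u,\qquad\tilde c_k=c_k+\sqrt\beta\,\mathbf 1_{k\le n}+\frac{\mu'r^k}{kN}.$$

It integrates to one. It is positive for small $\beta$, because $\sum\tilde c_k\to\sum c_k+\mu'<1$. The logarithm in (4) is at most $\log2$, so $\nu\le q_c+o(1)$ uniformly.

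For this law, $D=\beta\sum u_ke_k$. By (18), for small $\beta$,

$$D\ \ge\ 1-2R\ \ge\ D-\beta\,[d_c+o(1)\,d_0]\ \ge\ 0 .$$

Hence $1/4\le R\le1/2$. By Section II, it remains to prove $B\ge-2s\operatorname{Var}$.

### 3. The quadratic form

Let $f$ have mean zero and put $h=\rho f$, so that $\int h=0$. Let $v=1-1/\rho$. This function vanishes at the walls and has Lipschitz constant $O(\beta)$. Dropping the nonnegative first term of (8) gives

$$ZB(f)\ge-\iint\big[q_{\tilde c}(x-y)+\beta u(|x-y|)\big]\big[1-\max(v(x),v(y))\big]h(x)h(y)\,dx\,dy. \tag{19}$$

Write $h_k=|\int_0^1 he^{-2\pi ikx}dx|$. All sums below run over $k\ge1$. Define

$$X^2=\sum_{k\le n}(c_k+\sqrt\beta)h_k^2,\qquad Y^2=\sum_{k>n}(\tilde c_k+s)h_k^2 .$$

Considering $k\le1/s$ and $k>1/s$ separately, we have $\tilde c_k+s\gtrsim\beta/k$. Thus, with constants independent of $n$,

$$\beta\sum_{k\le n}h_k^2\le\sqrt\beta\,X^2,\qquad\beta\sum_{k>n}\frac{h_k^2}k\lesssim Y^2,\qquad\sum\tilde c_kh_k^2\ge X^2+Y^2-\frac s2\int h^2. \tag{20}$$

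**The periodic part.** With $\bar v=\max v$, write

$$1-\max(v(x),v(y))=1-\bar v+\int_0^{\bar v}\mathbf 1_{v(x)\le t}\,\mathbf 1_{v(y)\le t}\,dt .$$

The kernel $1-q_{\tilde c}(x-y)$ is positive semidefinite. The contribution of $q_{\tilde c}$ to (19) is therefore at least

$$(1-\bar v)\sum\tilde c_kh_k^2-\int_0^{1/2}v'(z)\Big(\int_{\langle x\rangle\le z}h\Big)^2dz .$$

By Parseval's identity for a primitive of $h$, the subtracted integral is

$$O\Big(\beta\sum h_k^2/k^2\Big)=O\big(\sqrt\beta X^2+Y^2/n\big).$$

**The remaining part.** Put $S(x)=\frac12-x$ and $\tilde u=u\,(1-v)$, and decompose

$$u(|x-y|)\,[1-\max(v(x),v(y))]=2S(x)\tilde u(y)+2\tilde u(x)S(y)+\mathcal K_\beta(x,y).$$

Since $u(1-y)=-u(y)$, the kernel $\mathcal K_\beta$ vanishes on the boundary of the square. It is therefore Lipschitz on the torus, and $\mathcal K_\beta=\mathcal K_0+O(\beta)$ in Lipschitz norm.

For any $H^1$ kernel $\mathcal K$ on the torus, Cauchy–Schwarz in Fourier space and $\int h=0$ give

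$$\Big|\iint\mathcal K\,hh\Big|\lesssim\|\nabla\mathcal K\|_2\sum\frac{h_k^2}k .$$

Apply this to $\mathcal K_\beta$ minus the Fourier truncation of $\mathcal K_0$ at degree $n$. The truncation itself contributes $O(\sum_{k\le n}h_k^2)$. By (20),

$$\beta\Big|\iint\mathcal K_\beta\,hh\Big|\lesssim\sqrt\beta\,X^2+(\omega_n+\beta)Y^2,$$

where $\omega_n\to0$ as $n\to\infty$, independently of $\beta$.

It remains to bound the dipole coupling $4\beta\,|\int Sh|\,|\int\tilde uh|$. We have $S=\sum\sin(2\pi kx)/(\pi k)$ and

$$\sum_{k}\frac1{k^2(\tilde c_k+s)}\le\frac N{\mu'}\sum_{k\le1/s}\frac{r^{-k}}k+\sum_{k>1/s}\frac1{sk^2}=\frac{N^2+O(N)}{\mu'} .$$

Cauchy–Schwarz, applied separately to $k\le n$ and $k>n$, then gives

$$\beta\Big|\int Sh\Big|\le\frac C{\pi\sqrt{\mu'}}\,Y+o(1)(X+Y).$$

Likewise $|\int uh|\le\sqrt A\,X$. Since $uv$ is periodic with Lipschitz constant $O(\beta)$,

$$\Big|\int uvh\Big|\lesssim\beta\Big(\sum h_k^2/k^2\Big)^{1/2}=o(1)(X+Y).$$

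The coupling is thus at most $2\theta XY+o(1)(X^2+Y^2)$, and $2XY\le X^2+Y^2$.

Collecting all terms in (19),

$$ZB(f)\ge\big[1-\theta-O(\omega_n+1/n)-o(1)\big](X^2+Y^2)-\frac s2\int h^2 .$$

Fix $n$ large and then take $\beta$ small, so that the bracket is positive. Since $\int h^2\le2Z\operatorname{Var}f$, we get $B\ge-s\operatorname{Var}$. Hence $\Lambda\le\frac12+e^{-C/\beta}$. ∎

### 4. Comparison with flat jumps

Let $w$ be uniform on $[-a,a]$, and let $M_0=\int_0^1U$. If $a\ge1-\beta M_0/2$, then (1) and the continuity of $R$ give

$$\Lambda\ge R(\tfrac12)\ge1-\frac1{2a}\int_0^1e^{-\beta U}\ge\frac12+\frac{\beta M_0}4-O(\beta^2).$$

Otherwise put $b=(1-a)/2$ and test with $\mathbf 1_{[0,b]}-\mathbf 1_{[1-b,1]}$. No jump connects the two intervals, and $G(b/2)\ge b/2$. For small $\beta$,

$$2\gamma\le\frac{J(b,b)}{F(b)}\le1-\frac{F(b/2)\,G(b/2)}{F(b)}\le1-\frac b5 .$$

Thus $\Lambda-\frac12\ge b/10\ge\beta M_0/40$. Together with the finiteness of $C(U)$, proved next, this completes the proof of Theorem 2.

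## Appendix D: Analytical calculation of the exponent

We prove Proposition 3. For $k\ge1$ let

$$M_k=\int_0^1U(y)\,[1-(-1)^k\cos2\pi ky]\,dy\ge0 .$$

Then $d_c(\frac12)=\mu M_0+\sum c_kM_k$.

For odd $k\ge3$ we have $M_k\ge M_1/3$. Indeed, $U$ is a positive superposition of indicators of sets $\{\langle y\rangle\le z\}$. For each such indicator, $M_k=2z+\sin(2\pi kz)/(\pi k)\ge2z(1-1/\pi)$, while $M_1\le4z$.

Put $b=\sum_{k\ \rm odd}c_k/k^2$. Cauchy–Schwarz and the constraint (2) at $x=\frac12$ give

$$\frac2\pi\sqrt{Ab}\ \ge\ d_c(\tfrac12)\ \ge\ \mu M_0+bM_1\ \ge\ 2\sqrt{\mu b\,M_0M_1}.$$

This proves the upper bound on $C(U)$. All three inequalities are equalities for the one-mode pair

$$c_1=\frac{M_0}{M_0+M_1},\qquad u_1=\frac\pi2\,d_c(\tfrac12).$$

That pair is admissible if

$$d_c(x)\le d_c(\tfrac12)\sin^2\pi x. \tag{21}$$

After rescaling, the harmonic well is $U=2L^2(x-\frac12)^2$. Then

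$$M_0=\frac{L^2}6,\qquad M_1=\frac{L^2}6+\frac{L^2}{\pi^2},\qquad c_1=\frac{\pi^2}{2\pi^2+6}.$$

In the variable $t=2\pi|x-\frac12|\in[0,\pi]$, the function $d_c$ is proportional to

$$\Delta(t)=I_0(t)+2c_1I_1(t)\cos t,\qquad I_0=\tfrac13(\pi-t)^2(\pi+2t),\quad I_1=\pi+t\cos t-\sin t .$$

Here $I_1$ decreases from $\pi$ to $0$, and $\Delta(0)=\pi^3/3+2\pi c_1>4\pi$. Condition (21) reads $\Delta(t)\le\Delta(0)\cos^2(t/2)$.

For $t\le\pi/2$, put $y=1-2t/\pi$. Hermite interpolation at $-1,-1,0,1,1$ gives $(3y-y^3)/2\le\sin(\pi y/2)$ on $[0,1]$, because the fifth derivative of $\sin(\pi y/2)$ is nonnegative on $[-1,1]$. This is the inequality $I_0(t)\le I_0(0)\cos^2(t/2)$. Also $I_1(t)\cos t\le\pi\cos^2(t/2)$. Together they give the claim.

For $t\ge\pi/2$, put $z=\pi-t\le\pi/2$. Then

$$\Delta(t)\le z^2\Big(\pi-\frac{2z}3\Big)\le\pi z^2\Big(1-\frac{z^2}{12}\Big)\le4\pi\sin^2\frac z2\le\Delta(0)\cos^2\frac t2 .$$

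So (21) holds, and $C(U)=3\pi/(L^2\sqrt{\pi^2+6})$. ∎

## Appendix E: Harmonic potential without walls

We prove Theorem 4. Set $\beta=1$. Let $\varphi$ be the standard normal density and $\bar\Phi(z)=\int_z^\infty\varphi$. Write $z=|\eta|/2$ and $t=5/4$.

The function $R$ is continuous, so (1) at the origin gives

$$\gamma\le\int e^{-2z^2}d\nu .$$

The trial function $\sinh tx$ has variance $(e^{2t^2}-1)/2$. Integrating over the midpoint of the jump gives

$$\gamma\le\int\sinh^2(tz)\,\psi(z)\,d\nu,$$

where

$$\psi(z)=\frac8{e^{2t^2}-1}\int_0^\infty\varphi(y+z)\cosh^2(ty)\,dy=\frac{4\bar\Phi(z)+2e^{2t^2}\big[e^{-2tz}\bar\Phi(z-2t)+e^{2tz}\bar\Phi(z+2t)\big]}{e^{2t^2}-1}.$$

It therefore suffices to show that

$$H(z):=0.32\,e^{-2z^2}+0.68\,\sinh^2(tz)\,\psi(z)<0.4\qquad\text{for all }z\ge0 .$$

The ratio $\psi/\varphi$ is the Laplace transform of a positive function. It is decreasing and log-convex, so $\psi$ is decreasing and $(\log\psi)''\ge-1$. For $g=\sinh^2(tz)\,\psi$, it follows that

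$$g''\ge g\,(\log g)''\ge-g-2t^2\psi .$$

Also $(e^{-2z^2})''\ge-4\cdot\mathbf 1_{z<1/2}$. The maximum $H_*$ of $H$ on an interval $[z_0,z_1]$ thus satisfies

$$H_*\le\max\big(H(z_0),H(z_1)\big)+\frac{(z_1-z_0)^2}8\Big[H_*+2.125\,\psi(z_0)+1.28\cdot\mathbf 1_{z_0<1/2}\Big]. \tag{22}$$

On the intervals used below, the coefficient of $H_*$ on the right is less than one. So $H_*<0.4$ as soon as the right side, evaluated at $H_*=0.4$, is below $0.4$. The table gives values of the explicit functions above, rounded upward. Its last column is that right side for the interval ending at the next node.

| $z$ | $\psi(z)$ | $H(z)$ | bound from (22) |
|---|---|---|---|
| 0 | 2.184 | 0.320 | 0.351 |
| 1/8 | 1.613 | 0.338 | 0.375 |
| 1/4 | 1.192 | 0.365 | 0.393 |
| 3/8 | 0.882 | 0.384 | 0.399 |
| 1/2 | 0.653 | 0.392 | 0.396 |
| 5/8 | 0.483 | 0.392 | 0.395 |
| 3/4 | 0.358 | 0.388 | 0.398 |
| 1 | 0.196 | 0.385 | 0.396 |
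| 5/4 | 0.106 | 0.389 | 0.398 |
| 3/2 | 0.057 | 0.393 | 0.398 |
| 7/4 | 0.030 | 0.390 | 0.394 |
| 2 | 0.015 | 0.374 | 0.388 |
| 5/2 | 0.0035 | 0.305 | |

For $z\ge2t=5/2$, both $e^{2tz}\varphi(z)$ and $\psi/\varphi$ decrease. Hence

$$g(z)\le\tfrac14e^{2tz}\psi(z)\le\tfrac14e^{25/4}\psi(5/2)<0.46,$$

and $H<0.32$ in that range. Therefore $\gamma<0.4$ and $\Lambda>0.6$. ∎
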